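# Reward-Agnostic Navigation to Exponentially Unlikely States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reward-free exploration with linear features are additive, so they say nothing about a goal that the best policy reaches with probability $2^{-H}$. Zanette et al. (2020) allowed large rewards in such states, at a cost polynomial in the inverse of an explorability coefficient, which is then exponentially small. We show that this cost disappears when the learner can return to states it has visited. In every approximately linear MDP, one dataset of polynomial size, collected without rewards, yields near-optimal policies for arbitrary unbounded rewards, with an error governed only by one-step moments. Under zero inherent Bellman error and a one-step moment condition, one dataset yields a $(1-\epsilon)$-approximation for all nonnegative linear rewards at once, however small their optimal values are. Both algorithms run in polynomial time and need no explorability. Lower bounds show that resets and the moment condition are necessary for these guarantees.

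## 1 Introduction

In reward-free exploration an agent collects data before it knows its task. Some tasks concern rare outcomes, such as finding the disturbance policy most likely to make a reliable system fail. The optimal value may then be exponentially small in the horizon, and a useful guarantee must be relative to that value.

**Existing guarantees for linear value functions.** Reward-free exploration is efficient in linear MDPs (Wang et al., 2020; Wagenmaker et al., 2022). Under the weaker assumption of low inherent Bellman error, FRANCIS (Zanette et al., 2020) is efficient when the explorability coefficient $\nu_{\min}$ is not too small. Chen et al. (2022) remove explorability but give up computational efficiency. For a single reward, efficient algorithms exist for few actions (Golowich and Moitra, 2024), for deterministic dynamics (Wu et al., 2024; Mhammedi et al., 2026), and for general dynamics with bounded coefficients (Fan, 2026). In all of these results, the error scales with a uniform bound on the reward or its parameter.

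**Towards multiplicative guarantees.** Zanette et al. (2020) also introduced *implicit regularity*, which bounds only the expected reward of each policy. After rescaling, this covers every rare goal expressible in the features. Their error in this setting is $\epsilon/\nu_{\min}$, and they prove that some dependence on $\nu_{\min}$ is necessary. They attribute the difficulty to states that are hard to reach. Their lower bound, however, uses large rewards of opposite signs that nearly cancel. We ask whether rarity itself has to be expensive.

**Rare-event simulation.** Splitting methods clone promising trajectories (Kahn and Harris, 1951; Aldous and Vazirani, 1994). Their efficiency depends on an importance function suited to the target event (Dean and Dupuis, 2009). Cheng and Weare (2024) prove relative accuracy for temporal-difference prediction in finite chains. In our problem the target is unknown, the policy must be optimized, and the state space may be infinite.

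**Contribution.** We give two polynomial-time algorithms whose guarantees do not depend on the probability of reaching the reward. STRATA handles approximately linear MDPs with no further assumption, by learning one importance function that serves every reward. SWARM handles zero inherent Bellman error, where such an importance function would destroy the linear structure. We know of no earlier reward-agnostic guarantee of this kind with function approximation.

## 2 Preliminaries and Intuition

We consider an MDP with horizon $H$, arbitrary state spaces and a finite action set $\mathcal A$. We write $x=(s,a)$ and $Pg(x)=\mathbb E[g(s')\mid x]$, omitting timesteps when they are clear. A dummy pair $x_0$ at timestep $0$ generates the initial state. The known features $\phi_t(x)\in\mathbb R^d$ satisfy $\|\phi_t\|_2\le1$, and $\phi_0=1$. The expected return of $\pi$ is $v^\pi$, and $v^\star=\sup_\pi v^\pi$.

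The learner has **resets**: it can sample a successor of $(s,a)$ for any state $s$ it has already observed (Yin et al., 2022). Running time counts real arithmetic operations.

**Linear approximators.** Put $V_\theta(s)=\max_a\phi(s,a)^\top\theta$ and $F_\theta(s)=\max_a|\phi(s,a)^\top\theta|$.

**Definition 1** (Jin et al., 2020). The MDP is *$\zeta$-linear* if there are vector-valued measures $\psi_t$ such that, for every bounded $g$,
$$\Big\|\int g\,d\psi_t\Big\|_2\le\sqrt d\,\|g\|_\infty,\qquad \Big|Pg(x)-\phi_t(x)^\top\!\int g\,d\psi_t\Big|\le\zeta\|g\|_\infty .$$

**Definition 2.** The MDP has *zero inherent Bellman error* if $PV_\theta$ is linear in $\phi_t$ for every $\theta$ and $t$. No bound on the coefficients is required. It is *$K$-regular* if $PF_\theta^2(x)\le K\,(PF_\theta(x))^2$ for all $\theta$ and $x$.

Regularity concerns single transitions. It holds with $K=1/q$ if all nonzero transition probabilities are at least $q$. By Borell's lemma, it holds with an absolute constant if the next state's feature vectors are jointly log-concave.

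**The scale of a reward.** Let $\bar V_t$ be the optimal value function for the reward $|r|$. Let $S_t=(P\bar V_{t+1}^2)^{1/2}$, which we assume finite. Let $S^\circ_t(x)$ be the standard deviation of $V^\star_{t+1}(s')$ given $x$. Define
$$\bar v(r)=\sup_\pi\mathbb E_\pi\sum_{t=1}^H|r_t|,\qquad \sigma(r)=\sup_\pi\mathbb E_\pi\sum_{t=0}^{H-1}S_t,\qquad \sigma^\circ(r)=\sup_\pi\mathbb E_\pi\sum_{t=0}^{H-1}S_t^\circ .$$
The square roots lie inside the expectation over trajectories. Suppose the agent must survive $H$ fair coin flips to earn $2^H$. The return has standard deviation about $2^{H/2}$, but all three scales are $O(H)$.

**Weighted designs.** Both algorithms build a finitely supported measure $\mu_t$ on the pairs at each timestep. The weights must be large enough to *cover* everything a policy can reach from the earlier designs, which makes least-squares value iteration (LSVI) stable. They must also be *calibrated*, meaning no larger on average than what real policies achieve. Calibration turns an error measured on the design into an error on the scale of the reward.

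## 3 Algorithms

Like FRANCIS, both algorithms learn timestep $p$ in phase $p$ and navigate by calling LSVI on artificial rewards. Every call to LSVI draws $m$ fresh successors from each stored pair before timestep $p$. Parameter values are in the appendix.

### STRATA

An *anchor* is a stored pair with a timestep $t$ and a level $j\in\{0,\dots,t\Delta\}$. These anchors form the set $C_{tj}$, with $C_{00}=\{x_0\}$. Let $\Lambda_{tj}=\lambda I+\sum_{y\in C_{tj}}\phi(y)\phi(y)^\top$.

Level $j$ *covers* a state $s$ if $\|\phi(s,a)\|_{\Lambda_{tj}^{-1}}\le1$ for all $a$. The level $\ell(s)$ is the least covering level, or $\infty$ if there is none. States at timestep $H$ have level $0$.

A *node* is either an anchor, with its own level, or a pair $(s,a)$ with finite level $\ell(s)$. For nodes and states we write $w=2^{\text{level}}$. Set $\mu_t=\sum_y\delta_y/w(y)$, summing over the anchors at timestep $t$.

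The *pruned MDP* ends the episode whenever the level rises by more than $\Delta$. From a node $x$ of level $j$, its transition operator is
$$\tilde Pg(x)=P\big[g\,\mathbf 1\{\ell\le j+\Delta\}\big](x).$$

**LSVI$(p,r)$.** At an anchor, $\hat Pg$ is the sample average that estimates $\tilde Pg$. At any other node of level $j$, use ridge regression within the level:
$$\hat Pg(x)=\sum_{y\in C_{tj}}\alpha_y(x)\hat Pg(y),\qquad \alpha_y(x)=\phi(x)^\top\Lambda_{tj}^{-1}\phi(y).$$
Compute $\hat q_p=0$, $\hat V_t=\max_a(r_t+\hat q_t)$ and $\hat q_t=\hat P\hat V_{t+1}$. Return the greedy policy $\hat\pi$, which acts arbitrarily at level $\infty$.

**Split$(y,\pi)$.** Start with $n$ particles at the anchor $y$. Each particle of level $j$ draws $2^\Delta$ successors. A successor of level $j'\le j+\Delta$ survives independently with probability $2^{j'-j-\Delta}$ and then follows $\pi$. All others are discarded. Stop at timestep $p$.

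> **Algorithm 1: STRATA.** For $p=1,\dots,H-1$ and $k=0,\dots,p\Delta$, repeat:
> 1. Let $U$ be the set of states at timestep $p$ covered by none of the levels $0,\dots,k$. For this iteration only, give every state at timestep $p$ level $k$.
> 2. Call LSVI with $r_p=2^k\mathbf 1_U$ and no earlier reward.
> 3. If $\hat q(y)\le(\Gamma+1)w(y)$ for every anchor before timestep $p$, go to the next level.
> 4. Otherwise run Split$(y,\hat\pi)$ from a violating anchor. Abort if fewer than $n\Gamma/2$ particles end in $U$.
> 5. Choose one of those particles $s$ uniformly. Add to $C_{pk}$ a pair $(s,a)$ with $\|\phi(s,a)\|_{\Lambda_{pk}^{-1}}>1$.
>
> Return the anchors, with $m$ fresh successors of each.

### SWARM

For a finitely supported measure $\omega$, write $\omega g=\sum_y\omega(y)g(y)$ and $|\theta|_\omega=\omega|\phi^\top\theta|$. A *Lewis matrix* of $\omega$ is a matrix $G\succeq0$ whose range is the span of the features of its atoms, and which satisfies
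$$G\preceq\omega\big[\phi\phi^\top/\|\phi\|_{G^+}\big]\preceq2G .$$
Here $G^+$ is the pseudoinverse, and zero features are omitted. Such a matrix can be computed in polynomial time from approximate $\ell_1$ Lewis weights (Cohen and Peng, 2015).

To *thin* $\omega$, let $Z=\omega\|\phi\|_{G^+}$. Draw $n$ atoms independently with probabilities $\omega(y)\|\phi(y)\|_{G^+}/Z$, and give each the weight $Z/(n\|\phi(y)\|_{G^+})$.

**LSVI$(p,r)$.** For $r_t=\phi_t^\top\theta^r_t$, set $\hat\theta_p=\theta_p^r$ and
$$\hat\theta_t=\theta_t^r+\arg\min_\theta\sum_y\mu_t(y)^2\big(\phi(y)^\top\theta-\hat PV_{\hat\theta_{t+1}}(y)\big)^2 .$$
Here $\hat P$ is the sample average, and we take the minimum-norm solution. Greedy policies break ties by the lexicographic order of the features.

**Roll$(p,\pi)$.** The smoothed policy $\tilde\pi$ follows $\pi$ with probability $1-\frac1{4H}$. Otherwise it picks uniformly from a 2-approximate barycentric spanner of the current state's action features (Awerbuch and Kleinberg, 2008). Start from $\omega_0=\mu_0$, and for $t=0,\dots,p-1$:

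- divide each atom's weight equally among $n$ sampled successors, and then among actions according to $\tilde\pi$;
- thin the result to obtain $\omega'_{t+1}$;
- if $t+1<p$, set $\omega_{t+1}=\omega'_{t+1}+\mu_{t+1}$.

Return $\omega'_p$.

> **Algorithm 2: SWARM.** Set $\mu_0=\delta_{x_0}$ and $M=2dI+1$. For $p=1,\dots,H-1$:
> 1. Set $\omega\leftarrow$ Roll$(p,\pi)$ for an arbitrary greedy policy $\pi$.
> 2. Repeat for $I$ rounds. Compute a Lewis matrix $G$ of $\omega$ and a $G$-orthonormal basis of its range. For each basis vector $b$ and each sign, compute $\hat\pi$ by LSVI with $r_p=\pm\phi_p^\top b$ and no earlier reward, and add Roll$(p,\hat\pi)$ to $\omega$.
> 3. Set $\mu_p=\omega/(HM)$.
>
> Return the designs, with $m$ fresh successors of each atom.

Once the reward is revealed, the corresponding LSVI$(H,r)$ is run on the returned data, with no further interaction.

## 4 Main Results

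**Theorem 1** (linear MDPs, arbitrary rewards). *For $\epsilon,\delta\in(0,1)$ there is $N=\mathrm{poly}(d,H,1/\epsilon,1/\delta)$ with the following property. On every $\zeta$-linear MDP with $\zeta\le1/N$, STRATA uses at most $N$ transitions. For each reward function $r$ chosen independently of the data, with probability at least $1-\delta$,*
$$v^\star-v^{\hat\pi}\le\epsilon\,\sigma(r).$$

**Theorem 2** (zero inherent Bellman error). *On every $K$-regular MDP with zero inherent Bellman error, SWARM uses $\mathrm{poly}(d,H,K,1/\delta)/\epsilon^2$ transitions, and:*

*(a) for each linear reward, with probability at least $1-\delta$, $\;v^\star-v^{\hat\pi}\le\epsilon\,\sigma^\circ(r)$;*

*(b) with probability at least $1-\delta$, for all linear rewards simultaneously, $\;v^\star-v^{\hat\pi}\le\epsilon\,\bar v(r)$.*

In both theorems the running time is polynomial in the number of transitions and $|\mathcal A|$.

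**Corollary 3** (relative error). *Let $r\ge0$. Under the assumptions of Theorem 2, $v^{\hat\pi}\ge(1-\epsilon)v^\star$ for all such linear rewards at once. Under those of Theorem 1, the same bound holds for each $r$ satisfying $P(V^{\star})^2\le K(PV^\star)^2$, after replacing $\epsilon$ by $\epsilon/(H\sqrt K)$.*

*Proof.* For $r\ge0$ we have $\bar V=V^\star$, $\bar v=v^\star$ and $\mathbb E_\pi V^\star_{t+1}\le v^\star$. In the second case this gives $\sigma(r)\le H\sqrt K\,v^\star$. ∎

| | Model | Reward-agnostic | Resets | Further condition | Error with polynomial resources |
|---|---|---|---|---|---|
| Wagenmaker et al. (2022) | linear MDP | yes | no | none | $\epsilon\sup\lvert r\rvert$ |
| Zanette et al. (2020) | low Bellman error | yes | no | explorability | $\epsilon/\nu_{\min}$ under implicit regularity |
| Fan (2026) | zero Bellman error | no | no | bounded coefficients | $\epsilon\sup\lvert r\rvert$ |
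| Theorem 1 | $\zeta$-linear MDP | yes | yes | none | $\epsilon\,\sigma(r)$ |
| Theorem 2 | zero Bellman error | yes | yes | $K$-regular | $\epsilon\,\sigma^\circ(r)$ and $\epsilon\,\bar v(r)$ |

Since $\sigma(r)\le H^2\sup|r|$, Theorem 1 also gives the usual additive guarantee. It tolerates an additive model error that is only polynomially small, even when $v^\star$ is exponentially small. Theorem 2(a) is a variance-dependent bound in the spirit of Zanette and Brunskill (2019), with no lower-order term involving the range of the reward.

**Is explorability needed?** Not for rare rewards. A nonnegative, implicitly regular reward has $\bar v\le1$, so Theorem 2 gives error $\epsilon$ in place of $\epsilon/\nu_{\min}$. This is consistent with the lower bound of Zanette et al., whose cancelling rewards make all three scales of order $1/\nu_{\min}$.

**Are resets and regularity needed?** Yes. Without resets, constant relative error requires $2^{H-4}$ episodes even when $d=4$ and $K=2$. With resets, either conclusion of Theorem 2 requires $\Omega(K)$ transitions. Moreover, $\sigma^\circ(r)/\sqrt N$ is the right order of error for $N$ transitions, up to the polynomial factor, even with a generative model. Appendix C proves these statements.

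## 5 Technical Analysis

We state the main steps here and prove them in the appendix.

### 5.1 Calibration

**Lemma 1.** *In both algorithms, every fixed function $g\ge0$ on the pairs at timestep $t$ satisfies $\mathbb E[\mu_tg]\le\sup_\pi\mathbb E_\pi g(x_t)$.*

The lemma holds for nonlinear $g$, so it applies to the one-step moments of a reward that the algorithm never saw.

### 5.2 Analysis of LSVI and inductive hypothesis

Write $\tilde{\mathbb E}_{x,\pi}$ for expectation in the pruned MDP started at the node $x$. Let $\tilde Q^\pi(x)$ be the expected reward collected there after $x$.

**Inductive Hypothesis A** (at timestep $p$). For every earlier anchor $y$, every $0\le k\le p\Delta$ and every $\pi$,
$$\tilde{\mathbb E}_{y,\pi}\Big[\mathbf 1\{w(x_{p-1})\ge2^{k-\Delta}\}\,P(\ell>k\mid x_{p-1})\Big]\le2\Gamma\,2^{-k}w(y).$$

Below, $X=2^\Delta$, and $D$ is a parameter much smaller than $\sqrt X$.

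**Lemma 2.** *Assume Hypothesis A at timestep $p$. Then $\tilde{\mathbb E}_{x,\pi}w(x_p)\le Dw(x)$ for every $\pi$ and every node $x$ at a timestep up to $p$. From every node at timestep $p-1$, the probability of pruning is at most $D/X$.*

For functions $g_0,\dots,g_{p-1}$ on nodes, define
$$\langle g\rangle=\max_{y}\frac1{w(y)}\sup_\pi\tilde{\mathbb E}_{y,\pi}\sum_{t=t(y)}^{p-1}|g_t(x_t)|,$$
where $y$ ranges over anchors whose timestep $t(y)$ is less than $p$. Put $f_t=\max_ar_t$ and $\bar r_t=\tilde P\max_a|r_{t+1}|$.

**Lemma 3.** *Assume Hypothesis A at all timesteps before $p$. With probability at least $1-\Gamma X^{-2}$, the output of LSVI$(p,r)$ satisfies, at every anchor before timestep $p$,*
$$\sup_\pi\tilde Q^\pi(y)-\mathsf{err}\cdot w(y)\le\hat q(y)\le\tilde Q^{\hat\pi}(y)+\mathsf{err}\cdot w(y),$$
*where $\mathsf{err}=2\langle(\hat P-\tilde P)f\rangle+X^{-3/2}\langle\bar r\rangle$.*

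### 5.3 Learning a Phase

**Lemma 4.** *With probability at least $1-\delta/4$, STRATA does not abort and Hypothesis A holds at timesteps $1,\dots,H-1$.*

Lemma 2 then shows that pruning costs little, and Lemmas 1 and 3 bound the planning error.

### 5.4 Without Optimistic Closure

Pruning does not preserve zero inherent Bellman error. SWARM instead preserves the $\ell_1$ norm of every linear function, which includes the unknown value functions. Define the seminorms
$$N_p^\pi(\theta)=\sum_{t<p}\mu_t\big|\mathbb E_\pi[\phi_p^\top\theta\mid x_t=\cdot]\big|,\qquad N_p(\theta)=\sum_{t<p}\mu_t\sup_\pi\big|\mathbb E_\pi[\phi_p^\top\theta\mid x_t=\cdot]\big| .$$

**Inductive Hypothesis B** (at timestep $p$). For all $\theta$, both $N_p(\theta)$ and $\mu_{p-1}PF_\theta$ are at most $R\,|\theta|_{\mu_p}$.

**Lemma 5.** *Let $\pi$ be greedy for linear action values. With probability at least $1-\delta/(8HM)$, the output $\omega$ of Roll$(p,\pi)$ satisfies, for all $\theta$,*
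$$|\theta|_\omega\ge\tfrac12N^\pi_p(\theta),\qquad|\theta|_\omega\ge\tfrac1{16Hd}\,\mu_{p-1}PF_\theta .$$

**Lemma 6.** *Assume Hypothesis B at all timesteps before $p$. Let $n_0=nM$ and $m\ge4n_0K(R+1)^4$. Given the designs, LSVI$(p,r)$ satisfies*
$$\mathbb E\sum_{t<p}\mu_t(Q^\star_t-Q_t^{\hat\pi})\le4(R+1)\sqrt{n_0/m}\,\sum_{t<p}\mu_tS_t^\circ .$$

**Lemma 7.** *With probability at least $1-\delta/3$, Hypothesis B holds at timesteps $1,\dots,H-1$.*

### 5.5 Connection with G-optimal Design

A G-optimal design makes the prediction error uniformly small. Relative accuracy requires the error in each region to be inversely proportional to the probability of reaching it. STRATA builds one design for each order of magnitude of that probability. Partitioning features by reachability is due to Wagenmaker et al. (2022), and sampling from stored anchors follows Yin et al. (2022). Here the partition also drives the splitting and pruning, so the cost depends on the number of levels and not on their probabilities.

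## 6 Discussion

With resets, the cost of reward-agnostic learning is governed by the randomness of individual transitions. The improbability that accumulates along a trajectory does not enter.

Our polynomials are large, and they depend on $1/\delta$ where one would prefer $\log(1/\delta)$. Theorem 2 requires exactly zero Bellman error and regularity for all linear functions. We do not prove an analogue of Theorem 1 under completeness alone. Because they use resets, our results do not replace the additive guarantees known for purely online learning.

## A Analysis of STRATA

### A.1 Parameters and single-step errors

With $X=2^\Delta$, set $\lambda=X^{-8}/d$, $m=X^8$ and $n=X^4$. Let $J$ be the least positive integer with $2^J>(1+J/\lambda)^d$, and put
$$L=H\Delta+1,\qquad\Gamma=2HLJ,\qquad D=8\Gamma L\sqrt J .$$
Take the least $\Delta$ with $\sqrt X\ge100HD\sqrt J/(\epsilon\delta)$. Since $J=O(d(\Delta+\log d))$, the number $X$ is polynomial in $d,H,1/\epsilon,1/\delta$. We set $N=X^9$. The algorithm also aborts if a run of Split reaches $X^8$ transitions.

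Each new anchor doubles $\det\Lambda_{pk}$, so $|C_{pk}|<J$. Each phase therefore has at most $LJ$ iterations. There are at most $\Gamma$ anchors and $\Gamma$ calls to LSVI, so at most $2\Gamma^2X^8\le N$ transitions are used.

For an anchor $x$, let $\alpha_y(x)=\mathbf 1\{y=x\}$. For any other node,
$$\sum_y\alpha_y(x)^2\le\|\phi(x)\|^2_{\Lambda^{-1}}\le1,\qquad \Big\|\phi(x)-\sum_y\alpha_y(x)\phi(y)\Big\|_2=\|\lambda\Lambda^{-1}\phi(x)\|_2\le\sqrt\lambda .$$
In particular $\sum_y|\alpha_y|\le\sqrt J$. By Definition 1, the signed measure $\varrho_x=P(\cdot\mid x)-\sum_y\alpha_y(x)P(\cdot\mid y)$ has total variation norm
$$\|\varrho_x\|\le\sqrt{\lambda d}+\zeta(1+\sqrt J)\le\gamma:=2X^{-4}.\tag{1}$$

Suppose $|g|\le cw$ and $g$ is independent of the samples at timestep $t$. From level $j$, the truncated function $g\mathbf 1\{\ell\le j+\Delta\}$ is bounded by $cX2^j$. Hoeffding's inequality and (1) give
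$$|(\hat P-\tilde P)g|\le cXw\Big(\sqrt{2J\ln(2X^2)/m}+\gamma\Big)\le X^{-2}cw\tag{2}$$
at all nodes of timestep $t$. The failure probability is at most $X^{-2}$ per anchor at that timestep.

### A.2 Proof of Lemma 1 for STRATA

Fix $g\ge0$ at timestep $p$, and let $W_t(x)=\sup_\pi\mathbb E_\pi[g(x_p)\mid x_t=x]$. It suffices to prove
$$\mathbb E[\mu_pg\mid\text{earlier phases}]\le\frac1H\sum_{t<p}\mu_tW_t .\tag{3}$$
Indeed, induction on the timestep gives $\mathbb E[\mu_tW_t]\le W_0(x_0)$ for each $t<p$.

In Split, the mean offspring measure of a particle $x$ is $\frac{w(s')}{w(x)}\tilde P(ds'\mid x)$, and these ratios telescope along a trajectory. The expected sum of $2^{-k}\max_ag(s,a)$ over the final particles is therefore at most $nW_{t(y)}(y)/w(y)$.

An anchor is added only when it is chosen uniformly from at least $n\Gamma/2$ particles. Thus each iteration adds to $\mu_pg$, in conditional expectation, at most
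$$\frac2\Gamma\frac{W_{t(y)}(y)}{w(y)}\le\frac2\Gamma\sum_{t<p}\mu_tW_t .$$
There are at most $LJ=\Gamma/(2H)$ iterations, which proves (3). ∎

### A.3 Proof of Lemma 2

Surviving to a state of level $k\ge1$ implies $w(x_{p-1})\ge2^{k-1-\Delta}$ and $\ell>k-1$. For an anchor $y$, Hypothesis A therefore gives
$$\tilde{\mathbb E}_{y,\pi}w(x_p)\le1+\sum_{k=1}^{p\Delta}2^k\cdot2\Gamma2^{-(k-1)}w(y)\le4\Gamma Lw(y).$$

For general nodes, let $G_t(x)=\sup_\pi\tilde{\mathbb E}_{x,\pi}w(x_p)$. We show $G_t\le Dw$ by backward induction, starting from $G_p=w$. On level $j$ we have $G_t=Pg$ with $g=\mathbf 1\{\ell\le j+\Delta\}\max_aG_{t+1}$, and $\|g\|_\infty\le DX2^j$. By (1),
$$G_t(x)\le\sqrt J\cdot4\Gamma L2^j+\gamma DX2^j\le D2^j .$$

Finally, apply Hypothesis A with $k=j+\Delta$ to an anchor of level $j$ at timestep $p-1$. Its pruning probability is at most $2\Gamma/X$. By (1), that of any node is at most $2\sqrt J\,\Gamma/X+\gamma\le D/X$. ∎

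### A.4 Proof of Lemma 3

Let $e_t=(\hat P-\tilde P)\hat V_{t+1}$, so that $\hat q_t=\tilde P\hat V_{t+1}+e_t$. Then $\hat\pi$ is optimal in the pruned MDP for the reward $r+e$. Both inequalities of the lemma thus hold with $\langle e\rangle$ in place of $\mathsf{err}$, and it remains to bound $\langle e\rangle$.

The same observation gives $|\hat q(y)|\le(\langle\bar r\rangle+\langle e\rangle)w(y)$ at every anchor. Let $c=\max_t\sup|\hat q_t|/w$, which is finite. Interpolating within each level gives
$$c\le\sqrt J\,(\langle\bar r\rangle+\langle e\rangle).$$

The function $\hat V_{t+1}-f_{t+1}$ is independent of the samples at timestep $t$. It is bounded by $w\cdot\sup|\hat q_{t+1}|/w\le cw$. By (2), with the stated probability,
$$|e_t|\le|(\hat P-\tilde P)f_{t+1}|+X^{-2}cw\quad\text{for all }t.$$
Lemma 2 gives $\langle w\rangle\le HD$, and $X^{-2}HD\sqrt J\le X^{-3/2}/2$. Hence
$$\langle e\rangle\le\langle(\hat P-\tilde P)f\rangle+\tfrac12X^{-3/2}\big(\langle\bar r\rangle+\langle e\rangle\big).$$
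Rearranging gives $\langle e\rangle\le\mathsf{err}$. ∎

### A.5 Proof of Lemma 4

Assume Hypothesis A before timestep $p$, and consider one iteration at level $k$.

*Planning.* With the temporary levels, $f_p=2^k\mathbf 1_U\le w$. By (2) and Lemma 2, $\langle(\hat P-\tilde P)f\rangle\le X^{-2}D$. Also $\bar r_{p-1}\le Xw$, so $\langle\bar r\rangle\le XD$. Lemma 3 therefore holds with $\mathsf{err}\le1$, except with probability $2\Gamma X^{-2}$.

If the level ends, then $U=\{\ell>k\}$ and $\tilde Q^\pi(y)\le(\Gamma+2)w(y)\le2\Gamma w(y)$ for all $y$ and $\pi$. This is Hypothesis A for this $k$. Otherwise the violating anchor has $\tilde Q^{\hat\pi}(y)\ge\Gamma w(y)$.

*Splitting.* A particle at $x$ has on average $h(x)=\tilde Q^{\hat\pi}(x)/w(x)$ descendants in $U$. By Lemma 2, $h\le XD$. Put $h=\mathbf 1_U$ at timestep $p$.

The sum $Y_t$ of $h$ over the particles is a martingale. Given the past, $Y_{t+1}$ is a sum of independent terms in $[0,XD]$, so its conditional variance is at most $XD\,Y_t$. Thus $\operatorname{Var}Y_p\le HXD\,\mathbb EY_p$, while $\mathbb EY_p\ge n\Gamma$. By Chebyshev's inequality,
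$$\Pr(Y_p<n\Gamma/2)\le4HXD/(n\Gamma)\le X^{-2}.$$
By Lemma 2, the run uses at most $nDHX\le X^6$ transitions in expectation. It exhausts its budget with probability at most $X^{-2}$.

Over at most $\Gamma$ iterations, the total failure probability is at most $4\Gamma^2X^{-2}\le\delta/4$. ∎

### A.6 Solution reconstruction (proof of Theorem 1)

Work on the events of Lemma 4 and of Lemma 3 with $p=H$. They hold together with probability at least $1-\delta/2$.

No pruning occurs on the last transition. For any $\pi$, Lemma 2 and Cauchy–Schwarz give
$$|v^\pi-\tilde Q^\pi(x_0)|\le\tilde{\mathbb E}_{x_0,\pi}\sum_tP\big[\mathbf 1\{\text{pruned}\}\bar V_{t+1}\big]\le\sqrt{D/X}\,\sigma(r).$$
Since $w(x_0)=1$, Lemma 3 yields
$$v^\star-v^{\hat\pi}\le\tfrac\epsilon2\sigma(r)+2\,\mathsf{err}.\tag{4}$$

To bound $\mathsf{err}$, we extend (1) to unbounded functions. As measures, $|\varrho_x|\le P(\cdot\mid x)+\sum_yP(\cdot\mid y)$, where $y$ ranges over the anchors in the level of $x$. So for $|g|\le\bar V_{t+1}$, Cauchy–Schwarz gives
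$$|\varrho_xg|\le\big(\|\varrho_x\|\cdot|\varrho_x|g^2\big)^{1/2}\le\sqrt\gamma\Big(S_t(x)+\sum_yS_t(y)\Big).$$
As $|f_{t+1}|\le\bar V_{t+1}$ and $|\alpha_y|\le1$, we obtain $|(\hat P-\tilde P)f_{t+1}|\le b_tw+\sqrt\gamma\,S_t$, where
$$b_t=\mu_t\big|(\hat P-\tilde P)f_{t+1}\big|+\sqrt\gamma\,\mu_tS_t .$$
Using Lemma 2 and $\bar r_t\le S_t$,
$$\mathsf{err}\le2D\sum_tb_t+(2\sqrt\gamma+X^{-3/2})\langle S\rangle .\tag{5}$$

The expected sampling error at an anchor is at most $S_t(y)/\sqrt m$. Lemma 1 therefore gives $\mathbb Eb_t\le(m^{-1/2}+\sqrt\gamma)\sigma(r)$. Applying Lemma 1 at each $t$ to the function $\sup_\pi\mathbb E_\pi[\sum_{u\ge t}S_u\mid x_t=\cdot]$ gives $\mathbb E\langle S\rangle\le H\sigma(r)$.

The right side of (5), taken as zero after an abort, thus has expectation at most $\sigma(r)/X$. By Markov's inequality it is at most $2\sigma(r)/(\delta X)\le\epsilon\sigma(r)/4$ with probability at least $1-\delta/2$. Substituting into (4) finishes the proof. ∎

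## B Analysis of SWARM

### B.1 Parameters and support lemmas

Put $R=32d^{5/2}H^2M$ and $R_0=32(R+1)Hd$, where $M=2dI+1$. Take the least integer $I>d\log_2R_0$, so that $I=O(d\log(2dH))$. The sample size $n$ is fixed in B.2, and $m$ in B.4 and B.5. Each design has at most $n_0=nM$ atoms.

We use three known facts.

1. **Greedy policies have linear values** (Golowich and Moitra, 2024; for this tie-breaking rule, Fan, 2026, Lemma 2.2). If $\pi$ is greedy for $u$, then $P[\phi(\cdot,\pi(\cdot))^\top\theta]$ is linear for every $\theta$. Indeed, with $u_\xi=u+\sum_i\xi^ie_i$,
$$\phi(s,\pi(s))^\top\theta=\lim_{\xi\downarrow0}\lim_{h\downarrow0}\frac{V_{u_\xi+h\theta}(s)-V_{u_\xi}(s)}h .$$
The convergence is bounded, and a finite-dimensional function space is closed under pointwise limits.

2. **Auerbach bases.** For a seminorm on $\mathbb R^d$, the quotient by its kernel has a basis of unit vectors in which every coordinate of $\theta$ is bounded by the seminorm of $\theta$.

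3. **Lewis matrices.** Taking traces against $G^+$ in the defining inequality gives $\omega\|\phi\|_{G^+}\le2d$. Combining the defining inequality with $|\phi^\top\theta|\le\|\phi\|_{G^+}\|\theta\|_G$ then gives
$$\|\theta\|_G\le|\theta|_\omega\le2d\|\theta\|_G .\tag{6}$$

**Lemma 8.** *Let $g$ be a random seminorm on $\mathbb R^d$ with finite mean $\bar g$ and $\mathbb Eg(\theta)^2\le K'\bar g(\theta)^2$ for all $\theta$. Let $\hat g$ be the average of $n$ independent copies. There is an absolute constant $C$ such that, if $n\ge CK'\tau^{-2}d\log\frac{2d}{\tau\delta'}$, then $\hat g\ge(1-\tau)\bar g$ everywhere with probability at least $1-\delta'$.*

*Proof.* Almost surely $g$ vanishes on the kernel of $\bar g$, so we pass to the quotient. With an Auerbach basis $(b_i)$, Markov's inequality gives
$$\hat g\le\Big(\sum_i\hat g(b_i)\Big)\bar g\le\frac{2d}{\delta'}\,\bar g$$
with probability at least $1-\delta'/2$.

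Take a net of radius $\tau\delta'/(4d)$ on the unit sphere of $\bar g$, of size at most $(1+8d/(\tau\delta'))^d$. At each net point, the lower-tail inequality for nonnegative variables gives $\Pr(\hat g<1-\tau/2)\le e^{-n\tau^2/(8K')}$. Take a union bound. Passing from the net to the sphere loses at most $\tau/2$. ∎

### B.2 Proofs of Lemma 1 for SWARM and of Lemma 5

Sampling successors is unbiased, and so is thinning, except that it drops zero features. Also, $\tilde\pi$ is a policy. In the notation of A.2, each output of Roll therefore satisfies $\mathbb E[\omega g\mid\text{past}]\le\sum_{t<p}\mu_tW_t$. At most $M$ outputs are summed and divided by $HM$. This gives (3), and hence Lemma 1.

For Lemma 5, let $g_\theta(s)=\mathbb E_{a\sim\tilde\pi}|\phi(s,a)^\top\theta|$. The spanner property gives $F_\theta/(8Hd)\le g_\theta\le F_\theta$. Hence Lemma 8 applies to the successors of each atom, with $K'=64KH^2d^2$. It also applies to thinning with $K'=2d$, because by (6) each sampled seminorm is at most $Z\|\theta\|_G\le2d|\theta|_\omega$.

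Take $\tau=1/(8H)$, and use a union bound over the at most $H(n_0+n+1)$ applications. A polynomial $n$ ensures, with the stated probability, that
$$|\theta|_{\omega'_{t+1}}\ge(1-\tfrac1{8H})^2\,\omega_tPg_\theta\quad\text{for all }\theta\text{ and }t.\tag{7}$$
At $t=p-1$ this gives the second claim, because $\omega_{p-1}\ge\mu_{p-1}$.

For the first claim, use Fact 1 to write $\mathbb E_\pi[\phi_p^\top\theta\mid x_t]=\phi(x_t)^\top\vartheta_t$. Jensen's inequality gives $Pg_{\vartheta_{t+1}}\ge(1-\frac1{4H})|\phi^\top\vartheta_t|$. By (7),
$$|\vartheta_{t+1}|_{\omega'_{t+1}}\ge(1-\tfrac1{2H})\,|\vartheta_t|_{\omega_t}.$$
Unroll this inequality, using $\omega_t=\omega'_t+\mu_t$ and $(1-\frac1{2H})^H\ge\frac12$. ∎

### B.3 Proof of Lemma 6

By completeness, there are vectors $z_t$ with $\phi^\top z_t=\phi^\top\hat\theta_t-r_t-PV_{\hat\theta_{t+1}}$. Put $\mathcal Z=\sum_{t<p}|z_t|_{\mu_t}$. Write $Q^\star_t=\phi^\top\theta_t^\star$ and $\eta_t=\hat\theta_t-\theta^\star_t$, so that $\eta_p=0$.

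The functions $\phi^\top\hat\theta_t$ are the optimal action values for the reward $r+\phi^\top z$, and $\hat\pi$ is optimal for that reward. Hence both $|\phi^\top\eta_t|$ and $\frac12(Q_t^\star-Q_t^{\hat\pi})$ are at most
$$\sum_{u=t}^{p-1}\sup_\pi\big|\mathbb E_\pi[\phi_u^\top z_u\mid x_t=\cdot]\big| .$$
Integrating against $\mu_t$, summing over $t$, and using Hypothesis B gives
$$\sum_{t<p}|\eta_t|_{\mu_t}\le(R+1)\mathcal Z,\qquad\sum_{t<p}\mu_t(Q^\star_t-Q_t^{\hat\pi})\le2(R+1)\mathcal Z .\tag{8}$$
The second part of Hypothesis B then gives
$$\sum_{t<p}\mu_tPF_{\eta_{t+1}}\le R(R+1)\mathcal Z .\tag{9}$$
Least squares is an orthogonal projection of the weighted labels. Comparing $\ell_1$ and $\ell_2$ norms,
$$|z_t|_{\mu_t}\le\sqrt{n_0}\;\mu_t\big|(\hat P-P)V_{\hat\theta_{t+1}}\big| .\tag{10}$$

We have $|V_{\hat\theta_{t+1}}-V^\star_{t+1}|\le F_{\eta_{t+1}}$. By regularity, the one-step standard deviation of $V_{\hat\theta_{t+1}}$ is at most $S_t^\circ+\sqrt K\,PF_{\eta_{t+1}}$. The samples at timestep $t$ are independent of $\hat\theta_{t+1}$, so (9) and (10) give
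$$\mathbb E\mathcal Z\le\sqrt{n_0/m}\Big(\sum_{t<p}\mu_tS_t^\circ+\sqrt K\,R(R+1)\,\mathbb E\mathcal Z\Big).$$
Given the designs, $\mathcal Z$ is bounded. The coefficient of $\mathbb E\mathcal Z$ on the right is at most $\frac12$. Rearrange and apply (8). ∎

### B.4 Proof of Lemma 7

Assume Hypothesis B before timestep $p$, and that every call to Roll satisfies Lemma 5. The latter fails with probability at most $\delta/8$ over the whole execution.

*The first call gives crude coverage.* Write $PV_{\pm\theta}=\phi_{p-1}^\top\vartheta_\pm$. Optimizing the last action first gives
$$N_p(\theta)\le\sum_\pm\big(|\vartheta_\pm|_{\mu_{p-1}}+N_{p-1}(\vartheta_\pm)\big)\le2(R+1)\,\mu_{p-1}PF_\theta .$$
By Lemma 5, after the first call we have $N_p\le R_0|\cdot|_\omega$.

*A good round gives the required coverage.* Call a round good if $N_p(b)\le16d\,|b|_\omega$ for every basis vector $b$, where $\omega$ is the measure at the start of the round. Then $N_p(b)\le32d^2$ by (6). By crude coverage, $N_p$ vanishes on the kernel of $G$. Expanding $\theta$ in the basis gives
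$$N_p(\theta)\le32d^{5/2}\|\theta\|_G\le32d^{5/2}|\theta|_\omega .$$
This persists as $\omega$ grows. Together with the second bound of Lemma 5, it proves Hypothesis B for $\mu_p=\omega/(HM)$. It remains to show that some round is good.

*A bad round finds a useful policy.* Suppose $N_p(b)>16d|b|_\omega$. For either reward $\pm\phi_p^\top b$ we have $\sum_{t<p}|\theta^\star_t|_{\mu_t}\le N_p(b)$. By regularity, Hypothesis B and Lemma 5,
$$\sum_{t<p}\mu_tS_t^\circ\le\sqrt K\big(RN_p(b)+16Hd\,|b|_\omega\big)\le\sqrt K(R+H)N_p(b).$$

Apply Lemma 6 and Markov's inequality. For polynomial $m$, each of the two policies $\pi_\pm$ has $\sum_t\mu_t(Q^\star_t-Q_t^{\pi_\pm})\le N_p(b)/4$ on its own reward, except with probability $\delta/(8HM)$. The integrand in $N_p(b)$ is the larger of the two optimal action values. Consequently
$$N_p^{\pi_+}(b)+N_p^{\pi_-}(b)\ge N_p(b)/2 .\tag{11}$$

*There are few bad rounds.* Let $\Psi$ be the maximum of $N_p/R_0$ and the seminorms $N_p^\pi$ of all policies rolled out so far in the phase. Then
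$$N_p/R_0\le\Psi\le N_p,\qquad\Psi\le2|\cdot|_\omega .$$
By (11), a bad round has $\Psi_{\rm new}(b)\ge N_p(b)/4>2d\,\Psi_{\rm old}(b)$.

Work modulo the kernel of $N_p$. Choose a linear functional $l$ with $|l|\le\Psi_{\rm new}$ and $l(b)=\Psi_{\rm new}(b)$, and use $l$ as a coordinate. Let $A$ be the volume of the section $\{l=0\}$ of the old unit ball.

That ball contains two opposite points with $|l|>2d$, so it contains a double cone of volume greater than $4A$. The new unit ball lies in the part of the old one where $|l|\le1$. By Brunn's theorem the central section is the largest, so this part has volume at most $2A$.

Each bad round therefore halves the volume. The volume can shrink by a factor of at most $R_0^d$ in total, so there are at most $d\log_2R_0<I$ bad rounds. The overall failure probability is at most $\delta/4$. ∎

### B.5 Solution reconstruction (proof of Theorem 2)

**(a)** Apply Lemma 6 with $p=H$. Its $t=0$ term is $v^\star-v^{\hat\pi}$, and the other terms are nonnegative. By Lemma 1, the loss restricted to the event of Lemma 7 has expectation at most
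$$4(R+1)H\sqrt{n_0/m}\;\sigma^\circ(r).$$
Markov's inequality gives the claim with $m=\mathrm{poly}(d,H,K,1/\delta)/\epsilon^2$.

**(b)** Fix an atom $y$, and an Auerbach basis $(b_i)$ of the seminorm $\theta\mapsto PF_\theta(y)$. In this seminorm, $V_\theta(s')$ is almost surely Lipschitz in $\theta$ with constant $\sum_iF_{b_i}(s')$. That constant has second moment at most $d^2K$. The maximal inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$\mathbb E\sup_{PF_\theta(y)\le1}|(\hat P-P)V_\theta(y)|\le Cd^{3/2}\sqrt{K/m}.$$
So with probability at least $1-\delta/3$, we have $|(\hat P-P)V_\theta|\le\tau PF_\theta$ at all atoms and for all $\theta$, where $\tau=3Hn_0Cd^{3/2}\sqrt{K/m}/\delta$.

Take $m$ large enough that $\sqrt{n_0}\,\tau R(R+1)\le\frac12$. Since $F_{\hat\theta}\le F_{\theta^\star}+F_\eta$, inequalities (8)–(10) give, for every linear reward,
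$$v^\star-v^{\hat\pi}\le4(R+1)\sqrt{n_0}\,\tau\sum_t\mu_tPF_{\theta^\star_{t+1}} .$$

Now take an Auerbach basis $(b_{ti})$ of the seminorm $\|\theta\|_{(t)}=\sup_\pi\mathbb E_\pi PF_\theta(x_t)$. By Lemma 1, $\mu_tPF_\theta$ vanishes almost surely on its kernel, and $\mathbb E\sum_{t,i}\mu_tPF_{b_{ti}}\le dH$. Moreover,
$$\mu_tPF_\theta\le\|\theta\|_{(t)}\sum_i\mu_tPF_{b_{ti}} .$$
Since $F_{\theta^\star_{t+1}}\le\bar V_{t+1}$, we have $\|\theta^\star_{t+1}\|_{(t)}\le\bar v(r)$. Thus, with probability at least $1-\delta/3$,
$$\sum_t\mu_tPF_{\theta^\star_{t+1}}\le\frac{3dH}{\delta}\,\bar v(r)\quad\text{for all linear }r .$$
Taking $m=\mathrm{poly}(d,H,K,1/\delta)/\epsilon^2$ completes the proof. ∎

## C Lower Bounds

All the instances below are tabular with one-hot features. They are linear MDPs and have zero inherent Bellman error.

**Proposition 9.**

*(a) Without resets, every learner using at most $2^{H-4}$ episodes loses at least $\frac12$, with probability at least $\frac38$, on some instance with $d=4$, $K=2$, $r\ge0$ and $v^\star=1$.*

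*(b) Let $K\ge2$. With resets, every learner using at most $K/4$ transitions loses at least $\frac12$, with probability at least $\frac38$, on some $K$-regular instance with $\sigma^\circ(r)=0$ and $\bar v(r)=1$.*

*Proof.* For (a), the agent starts alive and survives each of the first $H-2$ transitions with probability $\frac12$. If it is alive at timestep $H-1$, one of its two actions leads to a goal with reward $2^{H-2}$. The other leads to reward zero.

For (b), the initial state is special with probability $1/K$. There, one of two actions leads deterministically to reward $-K$. All other rewards are zero.

In each case, two instances differ only in which action is correct at the decisive state. The learner sees that state with probability at most $\frac14$. Otherwise its output has the same law in both instances. In one of them, with conditional probability at least $\frac12$, the output puts weight at least $\frac12$ on the wrong action. ∎

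**Proposition 10.** *Take any finite MDP whose nonzero transition probabilities are at least $q$, and any functions $V_1,\dots,V_H$ on its states. Let $\mathrm{sd}_t(x)$ be the one-step standard deviation of $V_{t+1}$, and let $u=\sup_\pi\mathbb E_\pi\sum_t\mathrm{sd}_t$. For $N\ge H^2/q$, there are two instances, built from slightly perturbed copies of this MDP, with a common reward satisfying $\sigma^\circ(r)\le2u$. On one of them, any learner with $N$ generative-model samples loses at least $u/(11\sqrt N)$ with probability at least $\frac14$.*

*Proof.* Set $V_{H+1}=0$ and $r_t=V_t-PV_{t+1}$, so that every policy has value function $V$. Add a first action that selects one of two copies of the MDP. In instance $i$, multiply the transition probabilities of copy $i$ by
$$1+\tau\,\frac{V_{t+1}(s')-PV_{t+1}(x)}{\mathrm{sd}_t(x)},\qquad\tau=\frac1{4\sqrt N},$$
leaving pairs with $\mathrm{sd}_t(x)=0$ unchanged.

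The fraction is at most $q^{-1/2}$ in absolute value. Each factor is therefore within $\frac1{4H}$ of one, and trajectory probabilities change by a factor in $[\frac34,\frac43]$. In the perturbed copy, whose quantities we mark with a prime, a policy gains $\tau\,\mathbb E'_\pi\sum_t\mathrm{sd}_t$. Entering the wrong copy thus costs at least $\frac34\tau u$.

Each sample has KL divergence at most $\tau^2$ from the unperturbed system. By Pinsker's inequality, the learner's output law in each instance is within $0.18$ in total variation of its law in that system. There, some copy receives weight at most $\frac12$ with probability at least $\frac12$. Perturbing that copy gives a loss of at least $\frac38\tau u\ge u/(11\sqrt N)$, with probability at least $0.32$.

Finally, in the perturbed copy $V^\star=V+\tau W$, where $W\ge0$ is the optimal value function for the reward $\mathrm{sd}$. The one-step standard deviation of $V^\star_{t+1}$ is at most $\sqrt{5/4}\,\mathrm{sd}_t+\tau\sqrt{2/q}\,P'W_{t+1}$. Hence
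$$\sigma^\circ(r)\le\tfrac43u\big(\sqrt{5/4}+\tau H\sqrt{2/q}\big)\le2u .\qquad∎$$
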